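# On the route and precedence polytope of RECIFE-MILP: complete valid inequalities for two trains and exact reformulations for many

Claude

*Autonomous unpublished manuscript*

## Abstract

RECIFE-MILP is a mixed-integer linear programming approach to real-time train re-routing and rescheduling. Pellegrini, Pesenti and Rodriguez linked the routing and precedence variables of two trains through valid inequalities. They verified on one instance that these give all the facets, and they left separation open. In this paper, we study the convex hull of the feasible binary decisions, assuming physically consistent times, no rolling-stock re-use and a non-binding big-M constant. We strengthen the inequalities and prove that they then describe the hull completely for every pair of trains, on every infrastructure, and that they can be separated in polynomial time. When the routes meet their common track-circuits in the same or in the reverse order, we characterize the instances for which the original inequalities suffice. We show that, with $N$ binary variables, the coefficients needed in the worst case have magnitude $2^{\Theta(N\log N)}$. For any number of trains, we give an exact extended formulation whose size is a polynomial in the total length of the routes of a train. Its degree is the order of the largest block of the graph of interacting trains. This exponent is optimal in the worst case for every graph with at least one edge.

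**Keywords:** transportation; real-time railway traffic management problem; mixed-integer linear programming; valid inequalities; separation; extended formulations

## 1 Introduction

In a busy junction, one late train is enough to make the timetable inapplicable. Several trains then need the same track at the same time, and a dispatcher must decide which of them is diverted and which one waits. These decisions restrict each other. The routes determine where trains can meet or overtake, and passing orders which look harmless one by one may together produce a deadlock.

Optimizing these decisions is the real-time Railway Traffic Management Problem, surveyed by Cacchiani et al. (2014). Solution methods include branch and bound on alternative graphs (Mascis and Pacciarelli, 2002; D'Ariano et al., 2007) and exact decomposition (Lamorgese and Mannino, 2015). RECIFE-MILP (Pellegrini et al., 2015) is based on a microscopic model, with a binary variable for each route of a train and one for each passing order on a track-circuit.

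The work closest to ours is Pellegrini et al. (2017), hereafter PPR; see also the journal version (Pellegrini et al., 2019). Theorem 1 of PPR derives a valid inequality from any two trains, any two sets or multisets of track-circuits and any *$k$-double partition* of the routes. By enumeration, PPR find that these inequalities give all the facets, in the space of the binary variables, of an instance with two trains, ten routes and four representative track-circuits. They do not determine when this happens in general, and they leave the design of a separation oracle to future work. Related results concern the detection of two-train deadlocks, which is polynomial (Dal Sasso et al., 2022), and the convexification of products of multiple-choice variables (Bärmann et al., 2020b). We know of no earlier complete description of the polytope studied by PPR.

The aim of this work is to pass from validity to complete descriptions. Under Assumption 1 below, whose main restriction is the absence of rolling-stock re-use, we obtain the following results.

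- A strengthening of the inequalities of PPR describes the polytope of **every pair of trains** (Theorem 1). It can be separated exactly in polynomial time (Corollary 2).
- The original inequalities are not always complete. Suppose that any two routes meet their common track-circuits in the same or in the reverse order. Then completeness fails exactly when there is a place where only one of the two trains can be overtaken (Corollary 1).
- The multiplicities in the multisets, which are at most two in the instance of PPR, must reach $2^{\Theta(N\log N)}$ in the worst case with $N$ binary variables (Theorem 2).
- For **any number of trains**, the polytope has an extended formulation with at most $(\beta+1)|T|L^{\beta}$ inequalities (Theorem 3). Here $T$ is the set of trains, $L$ measures the total length of the routes of a train, and $\beta$ is the order of the largest block of the graph of interacting trains.
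- For every such graph with an edge, the exponent $\beta$ cannot be lowered (Theorem 4). The two-train inequalities suffice for all instances on a given graph if and only if it is a forest (Corollary 3).

The classical tools that we use are credited where they appear.

Section 2 recalls the model, and Section 3 characterizes its feasible binary decisions. Section 4 presents the complete family of inequalities, which Section 5 compares with the original one. Section 6 studies the multiplicities. Section 7 deals with many trains and with separation, and Section 8 proves the matching lower bounds. Section 9 draws conclusions.

## 2 RECIFE-MILP model

In this section, we recall the part of the standard model (PPR, Section 2) which determines the feasible binary decisions. The notation is:

- $T\equiv$ set of trains, ordered by index;
- $R_t\equiv$ set of routes available to train $t$, each a sequence of distinct track-circuits;
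- $TC^r,\ n_r\equiv$ set and number of the track-circuits of route $r$;
- $TC_t\equiv$ union of the sets $TC^r$ over $r\in R_t$;
- $M\equiv$ large constant.

The binary variable $x_{t,r}$ equals 1 when $t$ uses $r$, so that

$$x_{t,r}\ge 0\quad(r\in R_t),\qquad \sum_{r\in R_t}x_{t,r}=1. \tag{1}$$

For $t<t'$ and $c\in TC_t\cap TC_{t'}$, the binary variable $y_{t,t',c}$ equals 1 when $t$ has precedence on $c$.

Suppose that $t$ uses $r$. For $1\le i\le n_r$, the *event* $(t,i)$ is the entrance of the head of $t$ into the $i$-th track-circuit of $r$. The event $(t,n_r+1)$ is its exit from the infrastructure. Let $o_{t,i}\in[0,M]$ be the time of $(t,i)$. After the longer-stay variables are eliminated, the constraints read as follows. All their data depend on the chosen route.

- Each $o_{t,i}$ has a constant lower bound, and
$$o_{t,i+1}\ge o_{t,i}+\tau_{t,i}, \tag{2}$$
where $\tau_{t,i}$ accounts for running and dwell times.

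- The utilization of the track-circuit $c$ in position $i$ starts and ends at the non-negative times
$$sU_{t,c}=o_{t,a_t(c)}-f_{t,c},\qquad eU_{t,c}=o_{t,b_t(c)}+g_{t,c}, \tag{3}$$
where $a_t(c)\le i<b_t(c)$. If $t$ does not use $c$, then $sU_{t,c}=eU_{t,c}=0$.

- Utilizations of the same track-circuit are disjoint:
$$eU_{t,c}-M(1-y_{t,t',c})\le sU_{t',c},\qquad eU_{t',c}-My_{t,t',c}\le sU_{t,c}. \tag{4}$$

Equations (3) are Constraints (11) and (12) of PPR. The index $a_t(c)$ is the position of the reference track-circuit of $c$, and $f_{t,c}$ is the formation time. The index $b_t(c)-1$ is the last position in which the head can be held while the train still covers $c$. The sums in their Constraint (12) telescope. The remaining constant $g_{t,c}$ is the sum of the clearing, formation and release times, minus the running times in positions $i+1,\dots,b_t(c)-1$. The delay variables have no upper bounds, so they do not affect feasibility.

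**Assumption 1** *Throughout the paper:*

*(a) no two trains use the same rolling stock;*

*(b) $\tau_{t,i}>0$, $f_{t,c}\ge0$ and $g_{t,c}>0$, and $a_t$ and $b_t$ are non-decreasing along each route;*

*(c) $M$ exceeds all the times in the earliest schedule of every choice of routes and precedences that admits a schedule;*

*(d) $y_{t,t',c}=1$ when neither train uses $c$.*

Part (b) expresses physical consistency. A train reserves and releases track-circuits in the order of its route, and the clearing time of $c$ includes the running times of the track-circuits traversed while $c$ is still covered. Part (d) is the convention adopted by PPR.

We call a binary vector $(x,y)$ *feasible* if it extends to a solution of the model, and we denote by $P$ the convex hull of the feasible vectors. For $U\subseteq T$, we define $P(U)$ in the same way for the instance containing only the trains in $U$.

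In examples and lower bounds we use *elementary* instances, in which $a_t(c)=i$ and $b_t(c)=i+1$ for the track-circuit $c$ in position $i$. A track-circuit is *private* if it belongs to a single route of a single train.

## 3 Fundamentals of feasible precedence decisions

If exactly one of two trains uses $c$, then (4) gives precedence to the other one, because the utilization by the first ends at a positive time. Hence, if $t$ uses $r$ and $t'$ uses $r'$, Assumption 1(d) yields

$$y_{t,t',c}=1\ \text{ if } c\notin TC^r,\qquad y_{t,t',c}=0\ \text{ if } c\in TC^r\setminus TC^{r'}. \tag{5}$$

With a binary vector satisfying (1) and (5) we associate a *precedence graph* on the events. It has the *route arcs* $(t,i)\to(t,i+1)$. In addition, whenever two trains $t$ and $t'$ both use $c$ and $t$ has precedence there, it has the *cross arc* $(t,b_t(c))\to(t',a_{t'}(c))$. The first part of the next lemma is the usual feasibility criterion for alternative graphs (Mascis and Pacciarelli, 2002).

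**Lemma 1** *A binary vector satisfying (1) and (5) is feasible if and only if its precedence graph is acyclic. If the graph has a directed cycle, then it has one which enters each train at most once.*

**Proof.** By (2)–(4) and Assumption 1(b), time increases strictly along every arc. Thus a feasible vector has an acyclic graph. Conversely, if the graph is acyclic, take the events in a topological order. Give each the earliest time allowed by its lower bound, its incoming arcs and the conditions $sU\ge0$. All remaining constraints hold by (5) and Assumption 1(c).

Now take a cycle with the fewest cross arcs. Suppose that it contains two different maximal stretches of events of train $t$. They are disjoint, so one ends at $(t,i)$ and the other starts at $(t,j)$ with $i<j$. Replace the part of the cycle from $(t,i)$ to $(t,j)$ by route arcs. The resulting closed walk contains a cycle with fewer cross arcs, a contradiction. □

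A feasible vector for $U\subseteq T$ extends to $T$ by letting the other trains pass afterwards, one at a time. Therefore $P(U)$ is the projection of $P$ on the variables of $U$.

Until the end of Section 6, we fix two trains $t<t'$ and write $y_c$ for $y_{t,t',c}$. Given routes $r\in R_t$ and $r'\in R_{t'}$, let $C_{r,r'}=TC^r\cap TC^{r'}$. For $c,d\in C_{r,r'}$, write

$$c\rightarrow d\quad\Longleftrightarrow\quad a_t(d)\le b_t(c)\ \text{ and }\ a_{t'}(c)\le b_{t'}(d). \tag{6}$$

Let $\preceq$ be the reflexive and transitive closure of this relation. It depends on $(r,r')$. Relation (6) is a static implication in the sense of D'Ariano et al. (2007). An analogous relation is used for pairs of locked database transactions by Kanellakis and Papadimitriou (1984).

**Lemma 2** *For the two trains $t,t'$ on routes $r,r'$, a binary vector $y$ is feasible if and only if it satisfies (5) and $y_c\le y_d$ whenever $c\preceq d$.*

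**Proof.** By Lemma 1, a vector satisfying (5) is infeasible exactly when its graph has a cycle with two cross arcs. These are $(t,b_t(c))\to(t',a_{t'}(c))$ for some $c$ with $y_c=1$, and $(t',b_{t'}(d))\to(t,a_t(d))$ for some $d$ with $y_d=0$. Route arcs close the cycle exactly when $c\rightarrow d$. Finally, a vector is monotone for $\rightarrow$ if and only if it is monotone for $\preceq$. □

**Example 1** *Consider the elementary instance in which $t$ has routes $r1=(c,d)$ and $r2=(c,e,d)$, and $t'$ has the single route $r3=(c,e',d)$. For $(r1,r3)$, we have $c\preceq d$ but not $d\preceq c$: train $t'$ can wait on $e'$ and be overtaken, whereas $t$ has nowhere to wait. For $(r2,r3)$, the two precedences are independent.*

Let $Q^+$ and $Q^-$ be finite multisets of elements of $TC_t\cap TC_{t'}$. Different copies of a track-circuit count as different elements. Set

$$\Phi_1(r,r')=\{c\in Q^+: c\in TC^r\setminus TC^{r'}\},\qquad \Phi_2(r,r')=\{d\in Q^-: d\notin TC^r\}.$$

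Consider the bipartite graph whose sides are the elements of $Q^+$ and of $Q^-$ lying in $C_{r,r'}$. Join $c\in Q^+$ to $d\in Q^-$ when $c\preceq d$. Let $\nu_{r,r'}$ be the size of a maximum matching in this graph, and define

$$\Gamma_{r,r'}=|\Phi_1(r,r')|+|\Phi_2(r,r')|+\nu_{r,r'}. \tag{7}$$

This way of counting comes from Corollary 1 of PPR, which allows only some of these edges. With all of them, the count is exact.

**Lemma 3** *Over the feasible vectors with routes $r$ and $r'$,*

$$\max\Big(\sum_{c\in Q^+}y_c-\sum_{d\in Q^-}y_d\Big)=|Q^+|-\Gamma_{r,r'}.$$

**Proof.** Call $c\in Q^+$ *lost* if $y_c=0$, and $d\in Q^-$ *lost* if $y_d=1$. The expression equals $|Q^+|$ minus the number of lost elements. By (5), the lost elements outside $C_{r,r'}$ are exactly those of $\Phi_1$ and $\Phi_2$. By Lemma 2, every edge of the bipartite graph has a lost endpoint. Hence at least $\Gamma_{r,r'}$ elements are lost.

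By König's theorem, the bipartite graph has a vertex cover $V$ of size $\nu_{r,r'}$. For $d\in C_{r,r'}$, set $y_d=1$ if and only if $c\preceq d$ for some vertex $c$ on the side of $Q^+$ which is not in $V$. Complete $y$ by (5). This vector is feasible by transitivity and Lemma 2.

A lost vertex on the side of $Q^+$ belongs to $V$, by reflexivity. A lost vertex on the side of $Q^-$ has a neighbor outside $V$, so it belongs to $V$ too. Hence at most $\Gamma_{r,r'}$ elements are lost. □

## 4 Valid inequalities and description of all facets

We now linearize the dependence of $\Gamma_{r,r'}$ on the routes. We use the double partitions of PPR and prove that nothing is lost in this step.

For an integer $k\ge0$, a *$k$-double partition for $\Gamma$* assigns a level $l_r\in\{0,\dots,k\}$ to each $r\in R_t$ and a level $l'_{r'}\in\{0,\dots,k\}$ to each $r'\in R_{t'}$, so that

$$l_r+l'_{r'}-k\le\Gamma_{r,r'}\qquad\forall (r,r')\in R_t\times R_{t'}. \tag{8}$$

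The sets $\Psi_t^l$ and $\Psi_{t'}^l$ of PPR correspond to the routes of level $l$. The associated inequality is

$$\sum_{c\in Q^+}y_c-\sum_{d\in Q^-}y_d\le |Q^+|-\Big(\sum_{r\in R_t}l_r\,x_{t,r}+\sum_{r'\in R_{t'}}l'_{r'}\,x_{t',r'}-k\Big). \tag{9}$$

**Theorem 1** *Let $t$ and $t'$ be two trains of any instance satisfying Assumption 1.*

*(i) Inequalities (9) are valid for $P$.*

*(ii) Consider a rational inequality which is valid for $P$ and involves only the variables $x_{t,r}$, $x_{t',r'}$ and $y_{t,t',c}$. It is implied by (1) and a single Inequality (9), whose $y$-coefficients are the same up to a positive factor.*

*(iii) For every $H\subseteq TC_t\cap TC_{t'}$, Constraints (1) and Inequalities (9) with $Q^+$ and $Q^-$ drawn from $H$ describe the projection of $P$ on the route variables of the two trains and on $(y_c)_{c\in H}$. In particular, (1) and (9) describe $P(\{t,t'\})$.*

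**Proof.** (i) If the trains use $r$ and $r'$, the left-hand side of (9) is at most $|Q^+|-\Gamma_{r,r'}$ by Lemma 3. The right-hand side is at least this value by (8).

(ii) Scale the inequality and absorb its constant term by means of (1). It becomes

$$\sum_c\lambda_c y_c\le\sum_{r\in R_t}\alpha_r x_{t,r}+\sum_{r'\in R_{t'}}\alpha'_{r'}x_{t',r'} \tag{10}$$

with integer coefficients. Put $\lambda_c$ copies of $c$ in $Q^+$ if $\lambda_c>0$, and $-\lambda_c$ copies in $Q^-$ if $\lambda_c<0$. The maximum in Lemma 3 is attained, so the validity of (10) gives

$$|Q^+|-\alpha_r-\alpha'_{r'}\le\Gamma_{r,r'}\qquad\forall(r,r'). \tag{11}$$

Let $\alpha_*=\min_r\alpha_r$, $\alpha'_*=\min_{r'}\alpha'_{r'}$ and $k=|Q^+|-\alpha_*-\alpha'_*$. If $k\le0$, the right-hand side of (10) is at least $|Q^+|$ under (1). Then (10) follows from the inequality of the 0-double partition.

If $k>0$, define

$$l_r=\max\{0,\;k-\alpha_r+\alpha_*\},\qquad l'_{r'}=\max\{0,\;k-\alpha'_{r'}+\alpha'_*\}.$$

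These levels belong to $\{0,\dots,k\}$ and satisfy

$$l_r+l'_{r'}-k\ge|Q^+|-\alpha_r-\alpha'_{r'}. \tag{12}$$

If both levels are positive, (12) is an equality and (8) follows from (11). If one of them is zero, then $l_r+l'_{r'}-k\le0\le\Gamma_{r,r'}$. So the levels form a $k$-double partition for $\Gamma$.

By (12), the right-hand side of (9) is at most that of (10) for every choice of routes. Both are affine in $x$, so the same holds for every $x$ satisfying (1).

(iii) The projection is a rational polytope. Apply (ii) to each inequality of a rational description of it, writing equations as pairs of inequalities. □

The set $H$ may be, for instance, the set of representative track-circuits that PPR retain in their reformulation.

**Example 2** *In Example 1, let $Q^+=\{c\}$ and $Q^-=\{d\}$. Then $\Gamma_{r1,r3}=1$ and $\Gamma_{r2,r3}=0$. With $k=1$, $l_{r1}=l'_{r3}=1$ and $l_{r2}=0$, we obtain*

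$$y_c-y_d\le1-x_{t,r1}.$$

*In the coordinates $(x_{t,r1},y_c,y_d)$, all vertices of the cube except $(1,1,0)$ are feasible. Hence this is the only facet other than the bounds.*

## 5 Cases of completeness of the original inequalities

By the *original inequalities* we mean those of Theorem 1 of PPR, with multisets allowed. They are obtained by replacing $\Gamma_{r,r'}$ in (8) with a number $\gamma_{r,r'}$. This number is defined as in (7), except that $c\in Q^+$ may be matched to $d\in Q^-$ only in two cases, which are Conditions 3 and 4 of their Lemma 1:

- **(S)** $c$ and $d$ are in the same *section*, that is, $y_c=y_d$ in all feasible solutions with routes $r,r'$;
- **(O)** the trains run in opposite directions, $d$ comes before $c$ along $r$, and $c$ comes before $d$ along $r'$.

By Lemma 2, the indicator vector of $\{d:c\preceq d\}$, completed by (5), is feasible for each $c\in C_{r,r'}$. Hence (S) holds exactly when $c\preceq d$ and $d\preceq c$. Moreover, (O) implies (6). Thus $\gamma_{r,r'}\le\Gamma_{r,r'}$, and all original inequalities belong to family (9).

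We say that two routes have *opposite directions* if they meet their common track-circuits in reverse orders. They have *the same direction* if they meet them in the same order $c_1,\dots,c_m$. In the latter case, $t$ *can be overtaken at* $h$ if

$$b_t(c_h)<a_t(c_{h+1}),$$

and similarly for $t'$. We call $h$ a *one-sided overtaking place* if exactly one of the two trains can be overtaken there. This occurs, for example, at a station whose tracks can hold a passenger train but not a long freight train.

**Corollary 1** *Suppose that every pair in $R_t\times R_{t'}$ has either the same direction or opposite directions. Then (1) and the original inequalities describe $P(\{t,t'\})$ if and only if no pair of routes with the same direction has a one-sided overtaking place.*

**Proof.** Consider first routes with opposite directions, and let $c\preceq d$ with $c\ne d$. Either $(c,d)$ or $(d,c)$ satisfies (O). In the second case $d\preceq c$, so (S) holds. Therefore $\gamma_{r,r'}=\Gamma_{r,r'}$.

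Consider next routes with the same direction. For $i<j$, one of the two conditions in (6) is automatic, and

$$c_i\rightarrow c_j\iff a_t(c_j)\le b_t(c_i),\qquad c_j\rightarrow c_i\iff a_{t'}(c_j)\le b_{t'}(c_i).$$

As $a_t$ and $b_t$ are non-decreasing, $c_i\rightarrow c_j$ implies $c_h\rightarrow c_{h+1}$ for all $i\le h<j$. Likewise, $c_j\rightarrow c_i$ implies $c_{h+1}\rightarrow c_h$ for these $h$. So $\preceq$ is generated by the relations between consecutive common track-circuits. It follows that $c_h\preceq c_{h+1}$ exactly when $t$ cannot be overtaken at $h$, and $c_{h+1}\preceq c_h$ exactly when $t'$ cannot. Hence $\preceq$ is symmetric if and only if there is no one-sided overtaking place. When it is symmetric, it coincides with (S) and $\gamma_{r,r'}=\Gamma_{r,r'}$. Sufficiency now follows from Theorem 1.

Conversely, let $(r,r')$ have a one-sided overtaking place. Choose $c\preceq d$ such that $d\preceq c$ fails. Take the binary vector with routes $r,r'$ which satisfies (5), equals 1 on the section of $c$, and equals 0 on the rest of $C_{r,r'}$. It is constant on sections, and (O) never applies to these routes. The counting in the first paragraph of the proof of Lemma 3 therefore shows that it satisfies all original inequalities. Yet it is infeasible, as $y_c=1$ and $y_d=0$. Being binary, it lies outside $P(\{t,t'\})$. □

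In particular, the completeness observed by PPR on one instance holds whenever all route pairs have opposite directions. On the other hand, the facet of Example 2 is missed by their inequalities.

## 6 Size of the multisets

The facets listed by PPR use each track-circuit at most twice. In this section, we show that no small bound of this kind holds in general.

**Lemma 4** *Let $A\in\{0,\pm1\}^{m\times n}$ have a kernel spanned by a positive vector $w$. There is an elementary two-train instance with $4m+n+1$ binary variables and track-circuits $c_1,\dots,c_n$ such that every finite linear description of $P$ contains a constraint whose coefficients on $y_{c_1},\dots,y_{c_n}$ form a non-zero multiple of $w$.*

**Proof.** The shared track-circuits are $d_1,\dots,d_m,c_1,\dots,c_n$. Each route meets those it contains in this order. It starts with a private track-circuit and has one between any two shared track-circuits. Thus $\preceq$ is always the identity relation. The routes are as follows.

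- Train $t$ has a route $r_0$ with no shared track-circuit. For $1\le i\le m$, it has a route $r_i$ through $d_i$ and all the $c_j$.
- For $1\le i\le m$ and $\sigma=\pm1$, train $t'$ has a route $r'_{i,\sigma}$ through $d_i$ and those $c_j$ with $A_{ij}\ne\sigma$.

Use the coordinates $u=1-y$, and let $F$ be the face of $P$ on which all $u_{d_i}$ vanish. At a vertex of $F$ where $t$ uses $r_i$ with $i\ge1$, Equations (5) force $t'$ to use $r'_{i,\sigma}$ for some $\sigma$. They then force $u_{c_j}=1$ whenever $A_{ij}=\sigma$. Since $Aw=0$, the number $\eta_i=\sum_{j:A_{ij}=\sigma}w_j$ does not depend on $\sigma$. Hence $F$ satisfies

$$\sum_{j=1}^n w_ju_{c_j}\ge\sum_{i=1}^m\eta_i\,x_{t,r_i}. \tag{13}$$

For each $i$ and $\sigma$, the following two vertices of $F$ satisfy (13) with equality:

- $\xi^0_{i,\sigma}$, with routes $(r_0,r'_{i,\sigma})$ and $u=0$;
- $\xi^1_{i,\sigma}$, with routes $(r_i,r'_{i,\sigma})$ and $u$ equal to 1 exactly on the $c_j$ with $A_{ij}=\sigma$.

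Let $\bar\xi$ be the average of these $4m$ points. Decreasing its coordinate $u_{c_1}$ by any positive amount keeps all $u_{d_i}=0$ and violates (13), so it gives a point outside $P$. A finite description must therefore contain a constraint which is tight at $\bar\xi$ and has a non-zero coefficient on $u_{c_1}$. This constraint is tight at all $4m$ points.

The vector $\xi^1_{i,+1}-\xi^1_{i,-1}-\xi^0_{i,+1}+\xi^0_{i,-1}$ equals the $i$-th row of $A$ on the coordinates $u_{c_j}$ and vanishes elsewhere. So the coefficients of the constraint on these coordinates form a non-zero vector in the kernel of $A$. □

**Example 3** *Take the equations $w_1=w_2$ and $w_j+w_{j+1}=w_{j+2}$ as the rows of $A$. In the resulting instance, any description by Inequalities (9) uses multiplicities at least $1,1,2,3,5,8,\dots$*

Let $\mu(N)$ be the least integer with the following property. For every two-train instance with at most $N$ binary variables, $P$ is described by (1) and those Inequalities (9) in which each track-circuit has multiplicity at most $\mu(N)$.

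**Theorem 2** *As $N\to\infty$,*

$$N^{(1/10-o(1))N}\le\mu(N)\le N!.$$

**Proof.** The upper bound is the standard determinant estimate for 0/1 polytopes. Suppose that there are $N$ variables. For a given facet, choose an affine basis of $P$ made of vertices, all but one on the facet. Extend it to an affine basis of $\mathbb R^N$ with vertices of the cube. The facet and the affine hull of $P$ are defined by hyperplanes through $N$ of these $N+1$ points. Each such hyperplane has a normal vector whose entries are minors of order $N-1$ of a $\{0,\pm1\}$ matrix, hence integers of absolute value at most $N!$. The proof of Theorem 1(ii) preserves integer $y$-coefficients.

For the lower bound, Alon and Vu (1997) proved that there are invertible $m\times m$ matrices $D$ with 0/1 entries such that $D^{-1}$ has an entry of absolute value $m^{(1/2+o(1))m}$. Let this entry be in column $j$. The kernel of $[D\mid -e_j]$ is spanned by $(D^{-1}e_j,1)$. Delete the columns where this vector is zero, and change the sign of those where it is negative.

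We obtain a matrix as in Lemma 4 with $n\le m+1$, whose kernel vector has two entries in ratio $m^{(1/2+o(1))m}$. Every non-zero integer vector in the kernel has an entry of at least this absolute value. Inequalities (9) of bounded multiplicity reduce to finitely many: by the proof of Theorem 1(ii), those with $k\le|Q^+|$ suffice after the levels have been made maximal, as we verify next. Indeed, in (10) we may lower the coefficients until $\alpha_r=\max_{r'}(|Q^+|-\Gamma_{r,r'}-\alpha'_{r'})$ for all $r$, and symmetrically for $\alpha'$. We may also normalize $\alpha'_*=0$ by (1). Since $0\le\Gamma_{r,r'}\le|Q^+|+|Q^-|$, all coefficients are then bounded in terms of $Q^+$ and $Q^-$; the resulting bound on $k$ is $|Q^+|$ when $Q^-$ is empty and $|Q^+|+|Q^-|$ in general. So Lemma 4 applies. Its instance has at most $5m+2$ binary variables, and we take $m=\lfloor(N-2)/5\rfloor$. □

The instances of Lemma 4 have no one-sided overtaking place. By Corollary 1, large multiplicities are thus needed even where the original inequalities are complete.

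## 7 Reformulation and separation for any number of trains

Theorem 2 rules out exact separation by the enumeration of small multisets. In this section, we obtain an oracle from a reformulation which applies to any number of trains.

The *interaction graph* $G$ has vertex set $T$, with $t$ adjacent to $t'$ when $TC_t\cap TC_{t'}\neq\emptyset$. Its *blocks* are its maximal 2-connected subgraphs, its bridges and its isolated vertices. They are unrelated to the block sections of the signalling system. Let $\beta$ be the largest number of trains in a block, and let

$$L=\max_{t\in T}\sum_{r\in R_t}(n_r+2).$$

An *extended formulation* of $P$ is a linear system whose solution set is mapped onto $P$ by an affine map. Its size is its number of inequalities.

We use three known ideas. The grid of joint positions goes back to Akers (1956). The conversion of a dynamic program into a flow polytope is studied by Martin et al. (1990). Polytopes are glued along a simplex in Chvátal (1975), and cycle-free dependencies between multiple-choice variables are exploited by Bärmann et al. (2020a).

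**Theorem 3** *Consider any instance satisfying Assumption 1.*

*(i) A point belongs to $P$ if and only if its restriction to each block $B$ belongs to $P(B)$.*

*(ii) $P$ has an explicit extended formulation of size at most $(\beta+1)|T|L^\beta$.*

*(iii) For fixed $\beta$, separation and linear optimization over $P$ take polynomial time.*

**Proof.** (i) Necessity is clear. For sufficiency, write the restriction of the point to each block $B$ as the expectation of a random feasible vector of $B$. In this vector, train $t\in B$ uses route $r$ with probability $x_{t,r}$, which does not depend on $B$.

Order the blocks so that each shares at most one train with the union of the earlier ones. Draw their vectors in this order, conditioning on the route already drawn for the shared train, if there is one. By induction, each block receives its prescribed distribution, and the routes agree. We obtain a random binary vector for $T$ whose expectation is the given point.

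This vector is always feasible. Otherwise, Lemma 1 gives a directed cycle entering each train at most once. Its trains form an edge or a cycle of $G$. They therefore lie in one block, contradicting the feasibility of the vector drawn for that block.

(ii) We build a network for a set $B$ of trains. A *state* specifies, for each $t\in B$, a route $r_t$ and the number $i_t\in\{0,\dots,n_{r_t}+1\}$ of events of $t$ which have occurred. Train $t$ *holds* $c\in TC^{r_t}$ if $a_t(c)\le i_t<b_t(c)$. The nodes are a source, a sink and the states in which no track-circuit is held by two trains. The arcs go:

- from the source to each state with all $i_t=0$;
- from a state to another with the same routes, in which one $i_t$ has increased by one;
- from each state with all $i_t=n_{r_t}+1$ to the sink.

This network is acyclic and has at most $(|B|+1)L^{|B|}$ arcs.

A source–sink path chooses routes and orders all events consistently with them. It avoids the excluded states exactly when, for every $c$ used by two trains, the event $b(c)$ of one comes before the event $a(c)$ of the other. The paths are therefore exactly the topological orders of the acyclic precedence graphs. By Lemma 1, they yield all feasible vectors of $B$ and no others.

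The vector $(x,y)$ is a linear function of the incidence vector of the path. Namely, $x_{t,r}$ is the flow on the source arcs with $r_t=r$. The variable $y_{t,t',c}$ is the sum of:

- the flow on the source arcs with $c\notin TC^{r_t}$;
- the flow on the arcs for which both routes contain $c$, $i_t$ increases to $a_t(c)$, and $i_{t'}<a_{t'}(c)$.

Every unit flow in an acyclic network is a convex combination of paths. Hence

$$P(B)=\{\Pi\varphi:\ E\varphi=e,\ \varphi\ge0\}, \tag{14}$$

where $E\varphi=e$ are the equations of a unit flow and $\Pi$ is the 0/1 matrix just described. By (i), it suffices to impose (14) for each block, and there are at most $|T|$ blocks.

(iii) Optimization is a linear program of polynomial size. For separation, test the restriction $\bar\xi$ of the given point to each block by (14). If $\bar\xi\notin P(B)$, linear programming finds in polynomial time a Farkas certificate $(\lambda,\pi)$ with $\lambda^\top\Pi\le\pi^\top E$ and $\lambda^\top\bar\xi>\pi^\top e$. Then $\lambda^\top\xi\le\pi^\top e$ is valid and violated. □

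The next result puts no restriction on the interaction graph.

**Corollary 2** *Given a rational point satisfying (1), one can find a violated Inequality (9), or conclude that none exists, in polynomial time. Multiplicities and levels are written in binary.*

**Proof.** For each pair of trains, apply the preceding test to $B=\{t,t'\}$, whose network has at most $3L^2$ arcs. If the restricted point lies in $P(B)$, it satisfies all Inequalities (9) of this pair. Otherwise we obtain a violated valid inequality of polynomial encoding length. The explicit formulas in the proof of Theorem 1(ii) turn it into an Inequality (9) which, with (1), implies it. That inequality is violated too. □

## 8 Limits of reformulation

One might expect sparse interaction graphs, such as long cycles, to admit much smaller formulations. We show that they do not. The reason is that a potential deadlock around a cycle can link the decisions of two trains which share no track.

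### 8.1 Rings of trains

Fix a graph $G$. A *ring* $\rho$ consists of distinct trains $t_1,\dots,t_m$, forming a cycle of $G$ or an edge if $m=2$, and of new track-circuits $c_1,\dots,c_m$. Indices are taken modulo $m$. The track-circuit $c_h$ belongs to all routes of $t_{h+1}$, to a prescribed non-empty set of routes of $t_h$, and to no other route. A route of $t_h$ containing $c_h$ meets it after $c_{h-1}$. The ring is *active* if every $t_h$ chooses a route containing $c_h$.

From a list of rings we build an elementary instance. All routes visit the rings in the order of the list. Each route starts with a private track-circuit and has one between any two shared track-circuits. We always append one ring for each edge of $G$, so that the interaction graph is exactly $G$.

Set $u_{c_h}=1-y_{t_h,t_{h+1},c_h}$ if $t_h<t_{h+1}$, and $u_{c_h}=y_{t_{h+1},t_h,c_h}$ otherwise. Thus $u_{c_h}=0$ means that $t_h$ has precedence on $c_h$. Equations (5) say precisely that $u_{c_h}=0$ when $t_h$ avoids $c_h$. Finally, let

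$$W_\rho=\sum_{h=1}^m u_{c_h}.$$

**Lemma 5** *For a binary vector satisfying (1) and (5), the precedence graph has one directed cycle for each active ring with $W_\rho=0$, passing through all the trains of that ring, and no other directed cycle. Hence feasible vectors satisfy $W_\rho\ge1$ for all active rings. Moreover, each choice of routes has a feasible vector with $W_\rho=1$ for all active rings and $W_\rho=0$ for all other rings.*

**Proof.** Owing to the private track-circuits, $b_t(c)<a_t(d)$ whenever a shared $c$ comes before a shared $d$ on the route of $t$. Each shared track-circuit carries at most one cross arc. So a cycle entering a train by the cross arc of $c$ must leave it by the cross arc of a later track-circuit.

Along a cycle, the position of the current ring in the list can therefore never decrease. All cross arcs of the cycle thus belong to one ring. Within this ring, the cycle can only enter $t_h$ by $c_{h-1}$ and leave it by $c_h$. All these arcs exist exactly when the ring is active and every $u_{c_h}$ is zero.

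For the last statement, set exactly one $u_{c_h}$ to 1 in each active ring, set all other $u$-variables to 0, and apply Lemma 1. □

### 8.2 Optimality of the exponent

We combine rings with the rectangle covering method of Yannakakis (1991) and the squared inequalities of Fiorini et al. (2015). Packing several coordinates in a single choice is also done by Gajarský et al. (2015). The final count uses sunflowers, in the tradition of monotone circuit lower bounds (Razborov, 1985). The step specific to our problem is the encoding by deadlocks.

A *sunflower* is a family of distinct sets whose pairwise intersections all coincide. Erdős and Rado (1960) proved that any family of more than $K!\,p^K$ distinct sets of size $K$ contains a sunflower with $p+1$ members.

**Theorem 4** *Let $G$ be a graph with at least one edge, whose largest block has $\beta$ vertices, and let $0<\varepsilon<1$. There are elementary instances with interaction graph $G$ and arbitrarily large $L$ for which every extended formulation of $P$ has size at least $L^{\beta-\varepsilon}$.*

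**Proof.** *The instance.* Let $B$ be a largest block. Fix an integer $s\ge1$ with $\varepsilon(s+2)>2\beta$, and set $K=\beta s$. Let $q$ be large, and write $[q]=\{1,\dots,q\}$. Give each train in $B$ one route for each element of $[q]^s$, and give each other train one route. A choice of routes is then a vector $z\in[q]^K$, in which each train of $B$ controls $s$ coordinates.

For all $1\le i<j\le K$ and $v,v'\in[q]$, create a ring $\rho(i,j,v,v')$ within $B$ through the train or trains controlling $z_i$ and $z_j$. This is possible because either $B$ is an edge or any two of its vertices lie on a common cycle. In this ring, a route of $t_h$ contains $c_h$ unless it contradicts $z_i=v$ or $z_j=v'$. So the ring is active exactly when $z_i=v$ and $z_j=v'$.

Each route has $O(q^2)$ track-circuits. Hence $L\ge q^s$ and $L=O(q^{s+2})$, with constants depending only on $G$ and $s$.

*A face.* Exactly $\binom K2$ of these rings are active for each $z$. By Lemma 5, the sum of their $W_\rho$ is at least $\binom K2$ on $P$. Let $F$ be the face on which equality holds. Every $z$ occurs at some vertex $\xi_z$ of $F$. At each vertex of $F$, the value $W_{\rho(i,j,v,v')}$ is the indicator of "$z_i=v$ and $z_j=v'$".

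Identify $z$ with the set $\{(i,z_i):i\in[K]\}$. For $A\subseteq[K]\times[q]$, the quantity $(|A\cap z|-1)^2$ expands into terms depending on at most two coordinates of $z$. As $K\ge2$, it is an affine function of the above indicators. So there is an affine function $\psi_A$, non-negative on $F$, with

$$\psi_A(\xi_z)=(|A\cap z|-1)^2.$$

*Covering.* Take an extended formulation of $P$ with $J$ inequalities. Adding one equation gives a formulation of $F$. Choose a preimage of each $\xi_z$, let $\sigma_h(z)\ge0$ be its slack in the $h$-th inequality, and set $\sigma_0(z)=1$. By the affine form of Farkas' lemma, there are numbers $\theta_h(A)\ge0$ such that

$$(|A\cap z|-1)^2=\sum_{h=0}^J\theta_h(A)\,\sigma_h(z)\qquad\forall A,z.$$

Let $\mathcal A_h=\{A:\theta_h(A)>0\}$ and $\mathcal Z_h=\{z:\sigma_h(z)>0\}$. No pair in $\mathcal A_h\times\mathcal Z_h$ has $|A\cap z|=1$, and each disjoint pair $(A,z)$ belongs to one of these products. For a uniformly random subset $A$, it follows that

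$$2^{-K}q^K=\sum_z\Pr[A\cap z=\emptyset]\le\sum_{h=0}^J\ \sum_{z\in\mathcal Z_h}\Pr[A\cap z=\emptyset,\ A\in\mathcal A_h]. \tag{15}$$

*Counting.* Fix $h$. For $z\in\mathcal Z_h$, take a largest sunflower in $\mathcal Z_h$ containing $z$, and let $p(z)$ be the number of its other members $z'$. The sets $z'\setminus z$ are non-empty, pairwise disjoint and of size at most $K$. Conditionally on $A\cap z=\emptyset$, the events $|A\cap z'|=1$ are therefore independent, and each has probability at least $2^{-K}$. Any one of them excludes $A$ from $\mathcal A_h$. Thus the term of $z$ in (15) is at most $(1-2^{-K})^{p(z)}$.

The sets $z\in\mathcal Z_h$ with $p(z)=p$ contain no sunflower with $p+2$ members, so there are at most $K!(p+1)^K$ of them. Each inner sum in (15) is then at most

$$C_K=K!\sum_{p\ge0}(p+1)^K(1-2^{-K})^p<\infty.$$

We conclude that $J+1\ge q^{\beta s}/(2^KC_K)$. The choice of $s$ gives $\beta s>(s+2)(\beta-\varepsilon)$, so $J\ge L^{\beta-\varepsilon}$ for all large $q$. □

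### 8.3 Reach of the two-train inequalities

Rings also delimit the graphs on which Theorem 1 describes the whole polytope.

**Corollary 3**

*(i) Constraints (1) and Inequalities (9), taken for all pairs of trains, describe $P$ for every instance with interaction graph $G$ if and only if $G$ is a forest.*

*(ii) Linear optimization over $P$ is NP-hard, even if the interaction graph is a cycle and each train has two routes.*

**Proof.** (i) The blocks of a forest have at most two vertices, so Theorems 1 and 3(i) give sufficiency. If $G$ has a cycle, give each train one route and place a ring $\rho$ on this cycle. Take a feasible vector and reset all $u$-variables of $\rho$ to zero. By Lemma 5, the precedence graph now has a single directed cycle, which involves at least three trains. The vector is outside $P$. Its restriction to any two trains is feasible, so it satisfies all Inequalities (9).

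(ii) Let $G'$ be a graph on $[K]$, with $K\ge3$. Use the instance in the proof of Theorem 4, with $G$ a cycle on $K$ trains, $s=1$ and $q=2$. Its size is polynomial in $K$. By Lemma 5, the minimum over $P$ of

$$\sum_{\{i,j\}\in E(G'),\ i<j}\big(W_{\rho(i,j,1,1)}+W_{\rho(i,j,2,2)}\big)$$

equals $|E(G')|$ minus the size of a maximum cut of $G'$. Computing the latter is NP-hard (Garey et al., 1976). □

## 9 Conclusions

Under Assumption 1, we have extended the validity theorem of PPR to a complete description of the route and precedence decisions of any two trains, with a polynomial separation oracle. Double partitions are sufficient once all precedence implications are counted, although very large multiplicities may be needed. For many trains, the worst-case size of an exact linear formulation on a fixed interaction graph with an edge has exponent exactly $\beta$, the order of its largest block.

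These results concern the projection on the binary variables. The lower bounds use artificial infrastructures, on which we impose no planarity requirement. We have run no experiments and make no claim on solution times. Testing the oracle within branch and cut, and extending the descriptions to rolling-stock re-use and to the delay variables, remain open tasks.
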